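# The Non-Regular One-Parametric Linear Optimization Problems Need Not Form a σ-Porous Set

Claude

*Autonomous unpublished manuscript*

D. Pateva proved that the one-parametric linear programs with $C^1$ data which are not regular in the sense of M. Kojima form a set of first category. We determine how far this can be improved in terms of porosity, for $C^k$ problems with $n$ variables, $l$ equations and $m$ inequalities, where $l\le n<l+m$. The non-regular problems form a σ-upper porous set, but not a σ-porous (that is, σ-lower porous) one. For $k=1$ this set is not σ-$g$-porous for any gauge $g$. For $k\ge2$ it is σ-$g$-porous exactly when $g(r)=O(r^{Q/(Q-1)})$, where $Q=\lfloor (k+1)^2/4\rfloor$.

## 0. Introduction

Regularity in the sense of Kojima and Hirabayashi [6] is a basic hypothesis for following the solutions of an optimization problem along a parameter. Jongen, Jonker and Twilt [5] described a generic class of nonlinear problems which satisfy it. Pateva [7] proved that it is generic among linear problems with $C^1$ data.

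The usual next step after such a theorem is to replace first category by σ-porosity, which prescribes the size of the holes in the exceptional set at all small scales. For well-posedness this was done by Deville and Revalski [3] and, in convex programming, by Ioffe, Lucchetti and Revalski [4]. Since regularity is a transversality condition, one might expect the same here. The closest result we know is due to Bernard and Mandorino [1, Theorem 2]. For $k\ge2$, the $C^k$ maps which are not transversal to a given submanifold form an Aronszajn null set, which is rectifiable of positive codimension in a sense defined by Fredholm maps. Their theorem does not address porosity.

We show that the step to σ-porosity is impossible, and we find the exact loss. Put

$$Q=Q_k=\Big\lfloor \frac{(k+1)^2}{4}\Big\rfloor=\max_{0\le i<k}(i+1)(k-i),\qquad \beta_k=\frac{Q_k}{Q_k-1}\quad(k\ge2).$$

Suppose that there are at most $n$ equations and more than $n$ constraints in all. The non-regular $C^k$ problems, $k\ge2$, split into countably many sets which have holes of order $r^{\beta_k}$ within distance $r$ of each of their points, and no splitting does better. The exponents for $k=2,3,4,5$ are $2,\ 4/3,\ 6/5,\ 9/8$. For $C^1$ data, the case of [7], no size of holes can be prescribed at all (Theorem 3.2). On the other hand, σ-upper porosity, which asks for proportional holes only along a sequence of scales, holds for every $k$ (Theorem 3.1). For $k\ge2$ the negative result extends to nonlinear problems on a box (Theorem 3.3).

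The main construction is a system of nested staircases, one for each derivative (Lemma 2.3). Single staircases with many critical values are classical in connection with Sard's theorem, and the volume count in Lemma 2.5 follows Yomdin's treatment of near-critical values [9]. With constant perturbations that count gives the exponent $k/(k-1)$. The exponent $\beta_k$ comes from perturbing by polynomials of degree about $k/2$. The use of Baire's theorem to disprove σ-porosity is standard (cf. [8, 10]).

## 1. Preliminaries

We fix integers $k,n\ge1$ and $l,m\ge0$. The parameter set $T$ is either $\mathbb R$ or a compact interval. All intervals have positive length. We use the maximum norm $|\cdot|$ for vectors and put

$$[u]_t=\max_{0\le j\le k}|u^{(j)}(t)|,\qquad \|u\|_I=\sup_{t\in I}\,[u]_t .$$

Let $E$ be the finite-dimensional space of the data $w=(c,d_i,q_i,a_j,b_j)$ of a linear program, and let $\mathfrak L^k=C^k(T,E)$. An element $\sigma\in\mathfrak L^k$ defines the problem

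$$PL_\sigma(t):\quad \min\{c(t)x:\ d_i(t)x=q_i(t),\ i=1,\dots,l,\quad a_j(t)x\le b_j(t),\ j=1,\dots,m\}.$$

Write $s^+=\max\{s,0\}$ and $s^-=\min\{s,0\}$. For $z=(x,y)\in\mathbb R^n\times\mathbb R^{l+m}$ put

$$H(w,z)=\begin{pmatrix} c+\sum_i y_id_i+\sum_j y_{l+j}^+a_j\\ q_i-d_ix\quad(i=1,\dots,l)\\ y_{l+j}^-+b_j-a_jx\quad(j=1,\dots,m)\end{pmatrix},\qquad H_\sigma(z,t)=H(\sigma(t),z).$$

An *open face* $\Omega$ is the set of points $z$ obtained by prescribing the sign ($+$, $0$ or $-$) of every $y_{l+j}$. It is open in a linear subspace, and $H$ is polynomial on $E\times\Omega$.

**Definition 1.1** ([6, 7]). The problem $\sigma$ is *regular* if, for every open face $\Omega$, the restriction of $H_\sigma$ to $\Omega\times T$ has a derivative of rank $n+l+m$ at each of its zeros. The set of non-regular $\sigma\in\mathfrak L^k$ is denoted by $\mathcal N^k$.

**Definition 1.2.** If $T$ is compact, we put $\rho(\sigma,\tilde\sigma)=\|\sigma-\tilde\sigma\|_T$ and call $T$ a *basic interval*. If $T=\mathbb R$, we fix compact *basic intervals* $I_1,I_2,\dots$ whose interiors cover $\mathbb R$. Following [7], we metrize the weak $C^k$-topology by

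$$\rho(\sigma,\tilde\sigma)=\sum_{i=1}^\infty2^{-i}\frac{\|\sigma-\tilde\sigma\|_{I_i}}{1+\|\sigma-\tilde\sigma\|_{I_i}}.$$

**Remark 1.3.** The metric $\rho$ is complete and translation invariant, and $\rho(h,0)\le\|h\|_T$. For each basic interval $I$ there is a constant $L$ such that:

a) $\|h\|_I\le L\rho(h,0)$ whenever $\rho(h,0)\le1/L$;

b) there is a linear extension $u\mapsto\hat u$ from $C^k(I)$ to $C^k(T)$ with $\|\hat u\|_T\le L\|u\|_I$.

For b), continue $u$ by its Taylor polynomials at the endpoints and multiply by a cut-off function.

**Definition 1.4** (cf. [10]). For a subset $A$ of a metric space $(X,\rho)$ put

$$\gamma(x,r,A)=\sup\{\operatorname{dist}(y,A):\ \rho(x,y)\le r\}.$$

A *gauge* is any positive function $g$ on $(0,\infty)$. The set $A$ is *$g$-porous* if $\liminf_{r\to0}\gamma(x,r,A)/g(r)>0$ for all $x\in A$. It is *porous* if this holds with $g(r)=r$. It is *upper porous* if $\limsup_{r\to0}\gamma(x,r,A)/r>0$ for all $x\in A$. The prefix σ denotes countable unions.

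**Remark 1.5.** These properties pass to subsets. Hence a σ-$g$-porous set is a countable union of sets $A$, each of which satisfies, for some $\alpha>0$,

$$\gamma(x,r,A)\ge\alpha g(r)\qquad\text{for all }x\in A,\ 0<r<\alpha. \tag{1}$$

Thus σ-porosity as defined here is the uniform notion customary in optimization. It is called σ-lower porosity in [10].

**Lemma 1.6.** *Let $\Pi:X\to Y$ be a locally Lipschitz map of metric spaces. Suppose that there is an $L$ such that, for all $x\in X$ and $y\in Y$, some $\tilde x\in\Pi^{-1}(y)$ satisfies $\rho(\tilde x,x)\le L\rho(y,\Pi x)$. Then preimages of σ-$r^\beta$-porous sets are σ-$r^\beta$-porous, and preimages of σ-upper porous sets are σ-upper porous.*

Proof. Let $\Pi x\in A$, and let $\Pi$ be $K$-Lipschitz near $x$. Let $\rho(y,\Pi x)\le r$ and choose $\tilde x$ as above. Only points within $2Lr$ of $x$ matter for the distance from $\tilde x$ to $\Pi^{-1}A$. For small $r$ this distance is therefore at least $\operatorname{dist}(y,A)/K$. So $\gamma(x,Lr,\Pi^{-1}A)\ge\gamma(\Pi x,r,A)/K$. ∎

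A curve $\sigma$ is *transversal* to a submanifold $S$ if $\mathrm{Tan}_{\sigma(t)}S+\mathbb R\sigma'(t)$ is the whole space whenever $\sigma(t)\in S$. The next lemma is a standard application of three facts from [2, Chapters 2 and 9]:

- A semialgebraic set is a finite disjoint union of semialgebraic $C^\infty$ submanifolds.
- Its closure is semialgebraic and has the same dimension.
- The critical values of a semialgebraic $C^\infty$ map $M\to S$ between such manifolds form a semialgebraic set of dimension less than $\dim S$.

**Lemma 1.7.** *There is a partition of $E$ into finitely many $C^\infty$ submanifolds such that every $\sigma\in\mathfrak L^k$ transversal to all of them is regular.*

Proof. We claim that every semialgebraic set $Y\subset E$ has a finite partition into submanifolds $S$ with the following property. For each open face $\Omega$ and each zero $(w,z)\in S\times\Omega$ of $H$,

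$$D_wH(\mathrm{Tan}_wS)\subset\operatorname{Im}D_zH, \tag{2}$$

where $D_z$ is taken along $\Omega$.

We use induction on $\dim Y$. Partition $Y$ into semialgebraic manifolds $S$. For each $S$ and $\Omega$, partition the zero set of $H$ in $S\times\Omega$ into semialgebraic manifolds $M$. Since $DH$ vanishes on the tangent spaces of $M$, inclusion (2) holds at each regular point of the projection $M\to S$. Remove from $S$ the closures of the sets of critical values of these finitely many projections. What remains is open in $S$ and has the required property. What was removed has smaller dimension, so the induction hypothesis applies to it.

Now take $Y=E$, and let $\sigma$ be transversal to all the manifolds. The map $D_wH$ is onto, because $c,q_i,b_j$ enter $H$ additively. At a zero of $H_\sigma$ with $\sigma(t)\in S$ we obtain

$$\mathbb R^{n+l+m}=D_wH\big(\mathrm{Tan}_{\sigma(t)}S+\mathbb R\sigma'(t)\big)\subset\operatorname{Im}D_zH_\sigma+\mathbb R\,D_tH_\sigma .$$

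So $\sigma$ is regular. ∎

## 2. Functions with a flat zero

In this section $I$ is a compact interval and $\|\cdot\|=\|\cdot\|_I$.

**Definition 2.1.** A point $t$ is a *flat zero* of $u\in C^k(I)$ if $[u]_t=0$. The set of functions which have a flat zero is denoted by $Z$.

**Remark 2.2.** The set $Z$ is closed. Subtracting from $u$ its Taylor polynomial of degree $k$ at $t$ gives

$$\operatorname{dist}(u,Z)\le C\,[u]_t\qquad(t\in I), \tag{3}$$

where $C$ depends only on $I$ and $k$. The functions which vanish on a subinterval are dense in $Z$. Indeed, if $t$ is a flat zero of $u$, replace $u^{(k)}$ by $\operatorname{sign}(u^{(k)})(|u^{(k)}|-\varepsilon)^+$ and integrate $k$ times from $t$.

By (3), the following lemma produces balls of radius 1 all of whose points are close to $Z$.

**Lemma 2.3.** *For every compact interval $J\subset I$ there are a constant $C$ and functions $\Phi_N\in C^\infty(I)$, $N=1,2,\dots$, such that*

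a) $\|\Phi_N\|\le CN^{Q-1}$;

b) *for every $h\in C^k(I)$ with $\|h\|\le1$ there is a $t\in J$ with $[\Phi_N-h]_t\le C/N$.*

Proof. The functions will be supported in $J$. An affine change of variable changes all norms by bounded factors, which can be compensated by multiplying $\Phi_N$ by a constant. So we may assume that $J=[0,1]$. Constants $C$ below do not depend on $N$.

*One staircase.* Fix a nondecreasing $\theta\in C^\infty(\mathbb R)$ with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1/2,\infty)$. Put

$$\psi(s)=-1+\frac2N\sum_{\nu=0}^{N-1}\theta\big(2N(s-\tfrac14)-\nu\big).$$

Divide $[1/4,3/4]$ into $N$ equal *cells*. The function $\psi$ rises from $-1$ to $1$ on this interval, by $2/N$ on each cell. It is constant on the closed right half of each cell. We call these halves *plateaus*; their length is $\lambda=1/(4N)$. We have $|\psi|\le1$ and $|\psi^{(j)}|\le CN^{j-1}$ for $1\le j\le k$.

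Fix $\chi\in C^\infty(\mathbb R)$ with support in $(0,1)$ and $\chi=1$ on $[1/4,3/4]$. For $0\le i\le k$ let $\varphi_i$ be $\chi$ times the $i$-fold primitive of $\psi$ from $0$. Then $\varphi_i^{(i)}=\psi$ on $[1/4,3/4]$, and

$$|\varphi_i^{(j)}|\le C\quad(j\le i),\qquad|\varphi_i^{(j)}|\le CN^{j-i-1}\quad(i<j\le k).$$

*Nesting.* The only *block* of level $0$ is $[0,1]$. If $[a,a+\lambda^i]$ is a block of level $i$, the images of the plateaus under $s\mapsto a+\lambda^is$ are blocks of level $i+1$. Blocks of the same level are disjoint. On each block of level $i$ put

$$\Psi_i(t)=\lambda^{i^2}\varphi_i\big((t-a)/\lambda^i\big),$$

and put $\Psi_i=0$ elsewhere. Then $\sup|\Psi_i^{(j)}|=\lambda^{i(i-j)}\sup|\varphi_i^{(j)}|$, so

$$|\Psi_i^{(j)}|\le\begin{cases}C/N,& j<i,\\ C,& j=i,\\ CN^{(i+1)(j-i)-1},& i<j\le k.\end{cases} \tag{4}$$

Let $\Phi_N=\Psi_0+\dots+\Psi_k$. Since $(i+1)(j-i)\le Q$, assertion a) follows.

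*Choice of the point.* Let $\|h\|\le1$. We choose blocks $B_0\supset B_1\supset\dots\supset B_k$, with $B_i$ of level $i$. Suppose that $B_i$ has been chosen. On its middle half $\Psi_i^{(i)}$ passes from $-1$ to $1$, so it equals $h^{(i)}$ at some point $t_i$ there.

If $i<k$, take a rescaled cell containing $t_i$ and let $B_{i+1}$ be its plateau. On this cell $\Psi_i^{(i)}$ varies by $2/N$, and the 1-Lipschitz function $h^{(i)}$ varies by at most $1/(2N)$. Hence

$$|\Psi_i^{(i)}-h^{(i)}|\le3/N\quad\text{on }B_{i+1}.$$

Put $t=t_k$. Then $|\Psi_j^{(j)}(t)-h^{(j)}(t)|\le3/N$ for all $j\le k$. For $i<j$ we have $\Psi_i^{(j)}(t)=0$, because $\Psi_i^{(i)}$ is constant on $B_{i+1}$. For $i>j$ we have $|\Psi_i^{(j)}(t)|\le C/N$ by (4). Summing over $i$ gives b). ∎

We call a map $\pi$ with values in $C^k(I)$ *calm* at $\sigma$, with constant $K$, if $\pi(\tilde\sigma)$ is defined and $\|\pi(\tilde\sigma)-\pi(\sigma)\|\le K\rho(\tilde\sigma,\sigma)$ whenever $\rho(\tilde\sigma,\sigma)\le1/K$.

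**Lemma 2.4.** *Let $X$ be a linear space with a complete translation invariant metric $\rho$, and let $e:C^k(I)\to X$ be linear and Lipschitz. Let $U\subset X$ be open and nonempty. Let $\pi:U\to C^k(I)$ be continuous, and calm at each point of a dense subset of $U$. Suppose that*

$$\sigma+eu\in U,\qquad\pi(\sigma+eu)=\pi(\sigma)+u\qquad(\sigma\in U,\ u\in C^k(I)). \tag{5}$$

*If $F=\pi^{-1}(Z)$ is σ-$g$-porous in $X$, then $k\ge2$ and $g(r)=O(r^{\beta_k})$ as $r\to0$.*

Proof. The set $F$ is nonempty by (5). It is closed in $U$, so it is a Baire space. By Remark 1.5 there are a set $A\subset F$ satisfying (1) and an open set $W\subset U$ meeting $F$ such that $F\cap W\subset\overline A$.

By (5), calmness passes from $\sigma$ to $\sigma+eu$ with the same constant. Take $\bar\sigma\in F\cap W$ and a point of calmness $\sigma$ near $\bar\sigma$. By Remark 2.2, take a function $u$ near $\pi(\bar\sigma)$ which vanishes on a compact interval $J$. If these approximations are close enough, then

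$$\sigma_0=\sigma+e(u-\pi(\sigma))$$

lies in $W$. We have $\pi(\sigma_0)=u$, and $\pi$ is calm at $\sigma_0$ with some constant $K$.

Let $\Phi_N$ be given by Lemma 2.3 for $J$. Consider $r>0$ and $N$ with $rN^{Q-1}\le\eta$, where $\eta<\min\{\alpha,1/(2K)\}$ is a small constant fixed below. Put

$$\sigma_1=\sigma_0+e(2Kr\Phi_N).$$

Let $\rho(\tilde\sigma,\sigma_1)\le2r$. By calmness at $\sigma_1$,

$$\pi(\tilde\sigma)=u+2Kr(\Phi_N-h)\quad\text{with }\|h\|\le1 .$$

Since $u=0$ on $J$, Lemma 2.3 b), (3) and (5) give $\operatorname{dist}(\tilde\sigma,F)<C_0r/N$. By Lemma 2.3 a), $\rho(\tilde\sigma,\sigma_0)\le C_1\eta$. The constants $C_0,C_1$ do not depend on $r$, $N$ or $\eta$.

Fix $\eta$ so small that the ball of radius $(C_0+C_1)\eta$ about $\sigma_0$ lies in $W$. Since $F\cap W\subset\overline A$, we obtain

$$\operatorname{dist}(\tilde\sigma,A)\le C_0r/N\qquad\text{whenever }\rho(\tilde\sigma,\sigma_1)\le2r .$$

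If $N>C_0$, there is in particular an $x\in A$ with $\rho(x,\sigma_1)<r$. For this point $\gamma(x,r,A)\le C_0r/N$. By (1),

$$\alpha g(r)\le C_0r/N\qquad\text{whenever }N>C_0\text{ and }rN^{Q-1}\le\eta .$$

If $k=1$, then $Q=1$, and letting $N\to\infty$ contradicts $g(r)>0$. If $k\ge2$, take $N=\lfloor(\eta/r)^{1/(Q-1)}\rfloor$ for small $r$. This gives $g(r)=O(r^{1+1/(Q-1)})$. ∎

We now turn to the holes which $Z$ does have.

**Lemma 2.5.** *For $k\ge2$ the set $Z$ is $r^{\beta_k}$-porous.*

Proof. Fix $u\in Z$; constants may depend on $u$. Choose $i<k$ with $(i+1)(k-i)=Q$. Let $\mathcal P$ be the $(i+1)$-dimensional space of polynomials of degree at most $i$. Let $0<\delta<1$ and $\tau=\delta^{1/(k-i)}$. Call $P\in\mathcal P$ *bad at $t$* if $[u-P]_t<\delta$. If $P$ is bad at no point of $I$, then $\operatorname{dist}(u-P,Z)\ge\delta$.

Let $P_1$ be bad at $t_1$ and $P_2$ bad at $t_2$, where $|t_1-t_2|\le\tau$. Since $P_1^{(k)}=0$, Taylor's formula at $t_1$ gives

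$$|(u-P_1)^{(j)}(t_2)|\le k\delta+\|u\|\tau^{k-j}\le C\delta\qquad(j\le i).$$

So the derivatives of $P_1-P_2$ at $t_2$ of orders $0,\dots,i$ are $O(\delta)$, and $\|P_1-P_2\|\le C\delta$.

Cover $I$ by at most $C/\tau$ intervals of length $\tau$. The bad polynomials are then covered by at most $C/\tau$ balls of radius $C\delta$ in $\mathcal P$. The total volume of these balls is at most

$$C\delta^{\,i+1-1/(k-i)}=C\delta^{(i+1)/\beta_k}.$$

Take $\delta=\alpha r^{\beta_k}$ with a small constant $\alpha$. Then this is less than the volume of the ball $\{P\in\mathcal P:\|P\|\le r\}$, so some $P$ in that ball is nowhere bad. Hence $\gamma(u,r,Z)\ge\alpha r^{\beta_k}$ for small $r$. ∎

**Lemma 2.6.** *For every $k\ge1$ the set $Z$ is σ-upper porous.*

Proof. For $\nu=1,2,\dots$ put

$$Z_\nu=\{u\in Z:\ \gamma(u,r,Z)<r/4\ \text{ for all }0<r<1/\nu\}.$$

The set $Z\setminus\bigcup_\nu Z_\nu$ is upper porous by definition. We show that each $Z_\nu$ is porous.

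Let $u\in Z_\nu$ and $0<\varepsilon<1$. Divide $I$ by points $t_1,\dots,t_M$, including its endpoints, into pieces on which $u^{(k)}$ oscillates by at most $\varepsilon$. On each piece choose a sign for which $|u^{(k)}\pm2\varepsilon|\ge\varepsilon$ throughout the piece. With these signs and a number $\mu>0$, define the continuous function

$$\xi(t)=\pm2\varepsilon\min\{1,\ \mu^{-1}\min_p|t-t_p|\}.$$

Let $w$ be $u$ plus the $k$-fold primitive of $\xi$ from the left endpoint. Then $\|w-u\|\le C\varepsilon$, with $C$ depending only on $I$ and $k$. Put $R=\|u\|+C+1$ and

$$r_j=4^{-j-1}\min\{\varepsilon,1/\nu\}\qquad(j=0,\dots,M).$$

These numbers do not depend on $\mu$, and we now fix $\mu=r_M/(4R)$.

Suppose that $v\in Z$ and $\|v-w\|<\varepsilon$. At a flat zero of $v$ we have $|w^{(k)}|<\varepsilon$, so this zero is within $\mu$ of some $t_p$. Since $|v'|\le R$,

$$\min_p|v(t_p)|\le r_M/4. \tag{6}$$

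Now let $\|f-w\|<\varepsilon/2$. The $M+1$ intervals $(r_j/2,\,3r_j/2)$ are disjoint, so one of them contains none of the $M$ values $f(t_p)$. Fix such a $j$. Every $v$ with $\|v-(f-r_j)\|<r_j/4$ satisfies $\|v-w\|<\varepsilon$ and $|v(t_p)|>r_j/4$ for all $p$. By (6), $v\notin Z$. Thus $\gamma(f,r_j,Z)\ge r_j/4$, and so $f\notin Z_\nu$.

We have shown that $\operatorname{dist}(w,Z_\nu)\ge\varepsilon/2$. Hence $\gamma(u,C\varepsilon,Z_\nu)\ge\varepsilon/2$. ∎

**Lemma 2.7.** *Let $s\ge1$. The curves $u=(u_1,\dots,u_s)\in C^k(I,\mathbb R^s)$ which are not transversal to $\{0\}$ form a σ-upper porous set. For $k\ge2$ this set is σ-$r^{\beta_k}$-porous.*

Proof. Lemmas 2.5 and 2.6, together with Lemma 1.6 for the map $u\mapsto u_1$, take care of the curves with $u_1\in Z$. We show that the remaining ones form a σ-porous set.

Let $u_1\notin Z$, and let $t$ be a zero of $u$ at which transversality fails. Let $j+1$ be the least order with $u_1^{(j+1)}(t)\ne0$. Then $0\le j<k$, and $j\ge1$ if $s=1$. So $u$ belongs to one of the countably many sets

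$$A=\{u:\ \|u\|\le\nu,\ \ |u_1^{(j+1)}|\ge1/\nu\text{ on }J,\ \ u_1^{(j)}\text{ and }u_s\text{ have a common zero in }J\}.$$

Here $\nu$ is a positive integer, $(s,j)\ne(1,0)$, and $J$ is the intersection of $I$ with an interval with rational endpoints.

Let $u\in A$ have the common zero $t$. Let $w$ arise from $u$ by adding the constant $r>0$ to $u_s$. Then $w_1^{(j)}=u_1^{(j)}$. Let $v\in A$ have the common zero $\tilde t$, and put $\delta=\|v-w\|$. Then $|u_1^{(j)}(\tilde t)|\le\delta$, so $|\tilde t-t|\le\nu\delta$ and $|u_s(\tilde t)|\le\nu^2\delta$. Also $|u_s(\tilde t)+r|\le\delta$. Hence $r\le(1+\nu^2)\delta$, which gives $\gamma(u,r,A)\ge r/(1+\nu^2)$. ∎

## 3. Porosity of the non-regularity

**Theorem 3.1.** *For all $n,l,m$ and $k\ge1$ the set $\mathcal N^k$ is σ-upper porous in $\mathfrak L^k$. For $k\ge2$ it is σ-$r^{\beta_k}$-porous.*

Proof. By Lemma 1.7 it suffices to consider the curves which fail to be transversal to one submanifold $S\subset E$, of codimension $s\ge1$, at some point of one basic interval $I$.

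The manifold $S$ is a countable union of relatively open pieces, each of which is open in a graph $\{w^1=\zeta(w^2)\}$. Here $w=(w^1,w^2)$ is a splitting of the coordinates with $w^1\in\mathbb R^s$, and $\zeta$ is a $C^\infty$ map with compact support. For one such graph define

$$\Pi:\mathfrak L^k\to C^k(I,\mathbb R^s),\qquad\Pi(\sigma)=(\sigma^1-\zeta\circ\sigma^2)|_I .$$

This map is locally Lipschitz, by the chain rule and Remark 1.3 a). Adding $\hat u$ to $\sigma^1$ adds $u$ to $\Pi(\sigma)$. By Remark 1.3 b), $\Pi$ therefore satisfies the hypotheses of Lemma 1.6.

If $\sigma$ is not transversal to the graph at a point of $I$, then $\Pi(\sigma)$ is not transversal to $\{0\}$. Lemmas 2.7 and 1.6 complete the proof. ∎

**Theorem 3.2.** *Let $l\le n<l+m$, and let $g$ be a gauge.*

a) *The set $\mathcal N^1$ is not σ-$g$-porous in $\mathfrak L^1$.*

b) *For $k\ge2$ the set $\mathcal N^k$ is σ-$g$-porous in $\mathfrak L^k$ if and only if $g(r)=O(r^{\beta_k})$ as $r\to0$.*

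*In particular, $\mathcal N^k$ is not σ-porous for any $k\ge1$.*

Proof. The sufficiency in b) follows from Theorem 3.1. For the other assertions we apply Lemma 2.4 to the slack of one constraint at a vertex.

*The slack function.* Put $p=n-l$, so that $0\le p<m$, and fix a basic interval $I$. Let $U$ consist of all $\sigma$ such that, for every $t\in I$:

i) the vectors $d_1,\dots,d_l,a_1,\dots,a_p$ form a basis of $\mathbb R^n$;

ii) the solution $y_1(t),\dots,y_n(t)$ of $c+\sum_iy_id_i+\sum_{j\le p}y_{l+j}a_j=0$ has $y_{l+j}(t)>0$ for $1\le j\le p$;

iii) the solution $x(t)$ of $d_ix=q_i$ $(i\le l)$, $a_jx=b_j$ $(j\le p)$ has $a_jx(t)<b_j$ for $j>p+1$.

The set $U$ is open. It contains the constant problem in which the basis is the standard one, $c=(-1,\dots,-1)$, the first $n$ right-hand sides vanish, and the other constraints are $0\cdot x\le1$. Put

$$\pi(\sigma)(t)=b_{p+1}(t)-a_{p+1}(t)x(t),\qquad t\in I.$$

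This is a fixed rational function of $\sigma(t)$, smooth wherever i) holds. So $\pi$ is locally Lipschitz on $U$. Let $eu$ have the component $b_{p+1}$ equal to $\hat u$ and all other components zero. Conditions i)–iii) do not involve $b_{p+1}$, so (5) holds. By Lemma 2.4, it remains to prove that $\pi^{-1}(Z)\subset\mathcal N^k$.

*Non-regularity.* Let $u=\pi(\sigma)$ satisfy $u(t_0)=u'(t_0)=0$. Complete the multipliers in ii) by

$$y_{n+1}(t)=0,\qquad y_{l+j}(t)=a_j(t)x(t)-b_j(t)<0\quad(j>p+1).$$

The $C^1$ curve $z(t)=(x(t),y(t))$ stays in one open face $\Omega$, of dimension $n+l+m-1$. The component of $H_\sigma(z(t),t)$ belonging to the inequality $p+1$ equals $u(t)$, and all other components vanish.

Hence $H_\sigma(z(t_0),t_0)=0$, and the derivative of $H_\sigma|_{\Omega\times T}$ at this point annihilates the nonzero vector $(z'(t_0),1)$. This derivative is a square matrix of order $n+l+m$, so its rank is less than $n+l+m$. Thus $\sigma\in\mathcal N^k$. ∎

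The same obstruction occurs for nonlinear problems. Let $T$ be compact, $D=[-1,1]^n$ and $k\ge2$. Let $X$ be the Banach space $C^k(D\times T,\mathbb R^{1+l+m})$, normed by the largest supremum of a partial derivative of order at most $k$. An element $\sigma=(f_0,\dots,f_{l+m})$ defines the problem of minimizing $f_0(\cdot,t)$ on $\operatorname{int}D$ subject to $f_i=0$ for $1\le i\le l$ and $f_i\le0$ for $i>l$. Regularity is given by Definition 1.1, with $x\in\operatorname{int}D$ and

$$H_\sigma=\Big(\nabla_xf_0+\sum_{i=1}^ly_i\nabla_xf_i+\sum_{i>l}y_i^+\nabla_xf_i,\quad -f_i\ \ (1\le i\le l),\quad y_i^--f_i\ \ (i>l)\Big).$$

**Theorem 3.3.** *Let $k\ge2$ and $l\le n<l+m$. If the non-regular problems form a σ-$g$-porous subset of $X$, then $g(r)=O(r^{\beta_k})$. In particular, they do not form a σ-porous set.*

Proof. Let $U$ consist of the problems in which $f_{n+1}$ is arbitrary and the other components are at distance less than $\eta$ from

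$$f_0=-x_1-\dots-x_n,\qquad f_i=x_i\ \ (1\le i\le n),\qquad f_i=-1\ \ (i>n+1).$$

For small $\eta$ the map $x\mapsto x-(f_1,\dots,f_n)(x,t)$ is a $\frac12$-contraction of $D$ into its interior. Its fixed point $x_\sigma(t)$ is of class $C^k$ by the implicit function theorem, and

$$|x_\sigma(t)-x_{\tilde\sigma}(t)|\le2\|\sigma-\tilde\sigma\|.$$

Put $I=T$ and $\pi(\sigma)(t)=-f_{n+1}(x_\sigma(t),t)$. Let $eu$ have the component $f_{n+1}=-u(t)$ and all other components zero. Then (5) holds.

By implicit differentiation, each $\pi(\sigma)^{(j)}(t)$ with $j\le k$ is a fixed smooth function of the partial derivatives of $\sigma$ of order at most $k$ at $(x_\sigma(t),t)$. Replace $\sigma$ by $\tilde\sigma\in U$ at distance $\delta$. These arguments change by at most $\delta+\omega(2\delta)$, where $\omega$ is a common modulus of continuity of those partial derivatives of $\sigma$. So $\pi$ is continuous, and it is calm at each $\sigma$ of class $C^{k+1}$. Such $\sigma$ are dense in $U$.

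The solution $y_1(t),\dots,y_n(t)$ of $\nabla_xf_0+\sum_{i=1}^ny_i\nabla_xf_i=0$ at $(x_\sigma(t),t)$ is of class $C^1$, and it is positive for small $\eta$. Complete it by $y_{n+1}=0$ and $y_i=f_i(x_\sigma(t),t)<0$ for $i>n+1$. The non-regularity argument in the proof of Theorem 3.2 now shows that every problem in $\pi^{-1}(Z)$ is non-regular. Lemma 2.4 gives the assertion. ∎

**Remark 3.4.** The conclusions of Theorems 3.1 and 3.2 also hold for the set of functions in $C^{k+1}(I)$ which have a degenerate critical point in a compact interval $I$. In particular, the non-Morse functions in $C^2(I)$ form a σ-upper porous set which is not σ-$g$-porous for any gauge $g$.

Proof. The map $f\mapsto f'$ from $C^{k+1}(I)$ to $C^k(I)$ satisfies the hypotheses of Lemmas 1.6 and 2.4, with integration from an endpoint as $e$. The set in question is the preimage of the set in Lemma 2.7 for $s=1$, and it contains the preimage of $Z$. ∎
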